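# Opinion Reversals under Increasing Agreement Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griffin observed that two agents under increasing peer pressure can oscillate forever. We ask how much an agent can waver once this period-two motion is discounted. Consider $N$ agents with opinions in $[0,1]$ on a connected undirected graph, with nonzero edge weights and stubbornness coefficients in $[1,\kappa]$. We prove that, for every nondecreasing pressure schedule, each agent's two-round average has total variation $O(\log N\kappa)$. If each agent has its own nondecreasing schedule, the bound is $O(\log N\kappa+U)$, where $U$ measures how unevenly the pressures grow. Both bounds have the optimal order when $\kappa\le e^N$. The proof rests on a variation theorem for compositions of non-commuting averaging maps, which fails if pressure is allowed to fall.

## 1 Introduction

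This note concerns the opinion model of Semonsen et al. [2] and the counter-example to consensus found by Griffin [1]. There are $N\ge2$ agents on a connected graph with symmetric weighted adjacency matrix $A$ and no loops. Write $d_j$ for the weighted degrees, $D=\operatorname{diag}(d_j)$, $L=D-A$, $P=D^{-1}A$ and $\pi_j=d_j/\sum_l d_l$. The stubbornness coefficients $s_j\ge0$ are not all zero, and $S=\operatorname{diag}(s_j)$. All nonzero entries of $A$ and $S$ lie in $[1,\kappa]$. This is a normalization, since rescaling $A$ or $S$ only rescales the pressure.

Given preferred states $x^+\in[0,1]^N$ and an initial state $x_0\in[0,1]^N$, the update is

$$x_k(j)=\frac{s_jx^+(j)+\rho_k(j)\,(Ax_{k-1})(j)}{s_j+\rho_k(j)\,d_j},\qquad 0<\rho_1(j)\le\rho_2(j)\le\cdots. \tag{1}$$

In [1, 2] the pressure is *common*: $\rho_k(j)=\rho_k$. We also allow individual schedules and define their *unevenness* by

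$$U=\sum_{k\ge1}\omega_k,\qquad \omega_k=\max_j\log\frac{\rho_k(j)}{\rho_{k-1}(j)}-\min_j\log\frac{\rho_k(j)}{\rho_{k-1}(j)},$$

with $\rho_0\equiv1$ in this formula. Common pressure has $U=0$, however fast it grows.

In the example of [1], two agents under the pressure $\rho_k=2^{\sqrt k}$ change sides in every round. This raises a question: **apart from such alternation, how often can increasing pressure reverse an opinion?** We measure this by

$$V_i=\sum_{k\ge0}|x_{k+2}(i)-x_k(i)|,$$

which is twice the total variation of the average $(x_k(i)+x_{k+1}(i))/2$. That average makes at most $V_i/(2\delta)$ swings of size $\delta$. We prove that the worst case of $V_i$ has order $\log N\kappa+U$. The upper bound holds for all $\kappa$, and the lower bound for $\kappa\le e^N$.

Earlier work on (1) concerns limits and convergence rates [1, 2]. So does the work of Ballotta et al. [3] on vanishing stubbornness, which shows that individual schedules can move the limit. Total movement has been studied in other systems. Chazelle [4] bounds it for switching averaging systems with self-loops, where it can be exponential in $N$. Gupta, Balakrishnan and Ramdas [5] bound the Euclidean path length of gradient descent on a fixed quadratic by a multiple of the initial distance, which here can have order $\sqrt N$. Neither result covers (1), and we know of no earlier bound on $V_i$ that is uniform in the schedule.

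Our subject is the time dependence, and we claim no novelty for constant pressure. Unless $S$ is proportional to $D$, the matrices in (1) generally do not commute. Restarting the analysis at each doubling of the pressure would multiply the cost of one relaxation by the number of doublings. We show that these two costs add.

Three ideas are borrowed. The first is to represent stubborn agents by a killed random walk (see [8]). The second is the classical method of freezing coefficients [9]. The third is that entropy production limits the speed of a time-homogeneous Markov process [6, 7]. Lemma 3.2 is a discrete-time form of this principle. The new step is to encode the whole schedule in one time-homogeneous chain whose entropy can be controlled.

Throughout, $C$ and $c$ denote positive absolute constants, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. Section 2 gives the lower bounds, Section 3 proves the variation theorem, and Section 4 applies it to (1).

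## 2 Examples with Many Reversals

The first two examples work for *every* common nondecreasing schedule with $\rho_k\to\infty$, including both schedules in [1].

Let $S=\sigma D$ and $x_0=x^+$. Put $\alpha_k=\rho_k/(\sigma+\rho_k)$, with $\alpha_k=0$ for $k\le0$. Iterating (1) gives $x_k=\mathbb E[P^{\zeta_k}]x^+$, where

$$p_k(t):=\Pr(\zeta_k\ge t)=\alpha_k\alpha_{k-1}\cdots\alpha_{k-t+1}.$$

By monotonicity of the schedule, $p_k(t)^{1/t}$ is nonincreasing in $t$. Given a positive multiple $T$ of $10$, let $k(T)$ be the least even $k$ with $p_k(T)\ge1/2$. For this $k$ we have $p_k(T+2)\le p_{k-2}(T)<1/2$, so

$$\Pr(T/10\le\zeta_k<10T)\ge2^{-1/10}-2^{-8}>0.9.$$

Suppose that $T_1<\dots<T_n$ are multiples of $10$ and

$$|P^tx^+(i)-(m\bmod2)|\le0.1\qquad\text{for }T_m/10\le t\le10T_m. \tag{2}$$

Then $x_{k(T_m)}(i)$ is within $0.2$ of $m\bmod 2$. The times $k(T_m)$ are even and nondecreasing, so $V_i\ge0.6(n-1)$.

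**Many agents.** Take the unweighted $N$-cycle with $S=I$. For each $m\ge1$ with $10^{4m+2}\le N/2$, set $T_m=10^{8m}$, and let $x^+=m\bmod2$ at distances in $[10^{4m-2},10^{4m+2})$ from $i$. Set $x^+=0$ elsewhere.

For $t$ as in (2), a $t$-step simple random walk on $\mathbb Z$ ends at distance at least $10^{4m+2}$ with probability at most $10^{-3}$, by Chebyshev's inequality. Its point probabilities are at most $t^{-1/2}$, so it ends at distance less than $10^{4m-2}$ with probability below $0.07$. Thus (2) holds, and $V_i\ge c\log N-C$.

**Widely spread weights.** Let $\kappa\le e^N$, and let $n$ be the largest integer with $10^{6n}+2\le\kappa$. We may assume $n\ge1$, and then $2n\le N$. Take an unweighted path on $1,\dots,N-n$. To each vertex $m\le n$ attach a leaf by an edge of weight $10^{6m}$. Let $S=D$, $i=1$ and $T_m=10^{6m-3}$. Put $x^+=m\bmod2$ on $m$ and its leaf, and $x^+=0$ elsewhere.

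The mean time to cross a bridge of unit weight is the total degree of the starting side. Hence the mean time to reach $m$ is at most $4\cdot10^{6m-6}$. Afterwards the walk leaves $m$ and its leaf with probability at most $2\cdot10^{-6m}$ per step. The error in (2) is therefore at most $0.04+0.02$, and $V_i\ge c\log\kappa-C$.

**Uneven pressure.** On the unweighted path $1,\dots,N$, let $s_1=s_2=1$ and $s_j=0$ otherwise. Let $x^+(1)=1$ and $x^+(2)=0$. At fixed pressures, agent 1 converges to

$$\frac{1+\rho(2)}{1+\rho(1)+\rho(2)}.$$

Start all pressures at $10$. Alternately double the pressure of agent 1 and that of everyone else. Each change adds $\log2$ to the unevenness, and the displayed value alternates between more than $0.5$ and less than $0.36$. Waiting long enough between changes gives $V_1\ge0.1\lfloor U/\log2\rfloor$ with unevenness at most $U$. If the changes continue forever, $x_{2k}$ diverges although all pressures stay within a factor of two of one another.

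## 3 A Variation Theorem

In this section $P$ is any finite stochastic matrix reversible with respect to a positive probability vector $\pi$. For $\lambda_k\in[0,1]^N$, put

$$\Lambda_k=\operatorname{diag}(\lambda_k),\qquad Q_k=(I-\Lambda_k)P,\qquad f_k(x)=\Lambda_kx^++Q_kx.$$

Equation (1) is $x_k=f_k(x_{k-1})$ with $\lambda_k(j)=s_j/(s_j+\rho_k(j)d_j)$.

**Theorem 3.1.** *Suppose that $\theta_2,\dots,\theta_K\ge0$ and, coordinatewise,*

$$e^{-\theta_k}\lambda_{k-1}\le\lambda_k\le\lambda_{k-1}\qquad(2\le k\le K).$$

*Let $\theta=\sum_k\theta_k$, and assume $G=\|\sum_{n\ge0}Q_K^n\|<\infty$. If $x_0,x^+\in[0,1]^N$ and $x_k=f_k(x_{k-1})$, then for every $i$,*

$$\sum_{k=0}^{K-2}|x_{k+2}(i)-x_k(i)|\le C\left(1+\log\frac G{\pi_i}+\theta\right).$$

The proof needs a lemma. For probability vectors $\alpha,\beta$, let $h(\alpha,\beta)=\|\sqrt\alpha-\sqrt\beta\|_2$ be the Hellinger distance. We use the standard facts that $h^2$ is at most $\|\alpha-\beta\|_1$ and at most the relative entropy $\sum\alpha\log(\alpha/\beta)$.

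**Lemma 3.2.** *Let $(Z_b)_{b\ge0}$ be a finite time-homogeneous Markov chain with laws $\mu_b$, and put $a_k=\frac12\|\mu_{k+2}-\mu_k\|_1$. Let $\eta_b$ be the squared Hellinger distance between the laws of $(Z_{b+1},Z_b)$ and $(Z_{b+1},Z_{b+2})$. Then for every integer $T\ge1$,*

$$\sum_{k<T}a_k\le4+4\log_2T+8\sum_{b<T}\eta_b.$$

*Proof.* Let $g$ take values in $[0,1]$, with standard deviations $\varsigma_\alpha,\varsigma_\beta$ under $\alpha,\beta$. Write $\Delta=|\alpha g-\beta g|$ and $h=h(\alpha,\beta)$. By Cauchy–Schwarz,

$$\Delta=\Big|\sum(\sqrt\alpha-\sqrt\beta)(\sqrt\alpha+\sqrt\beta)(g-\alpha g)\Big|\le h(\varsigma_\alpha+\varsigma_\beta+\Delta).$$

Since $\Delta\le1$, we have $h\Delta\le(h^2+\Delta)/2$. Hence

$$\Delta\le h^2+2h(\varsigma_\alpha+\varsigma_\beta). \tag{3}$$

Let $\mathcal P$ be the transition matrix and let $k=4n$. Choose an indicator function $\chi$ with $a_k=\mu_{k+2}\chi-\mu_k\chi$. Both

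$$M_b=\mathcal P^{k-b}\chi(Z_b)\qquad\text{and}\qquad M'_b=\mathcal P^{k+2-b}\chi(Z_b)$$

are martingales with values in $[0,1]$. For $n\le b<2n$ and $g=\mathcal P^{k-b}\chi$, we have $g(Z_b)=M_b$, $g(Z_{b+2})=M'_{b+2}$ and $a_k=\mathbb E[g(Z_{b+2})-g(Z_b)]$.

Apply (3) to the conditional laws of $Z_b$ and $Z_{b+2}$ given $Z_{b+1}$. Their squared Hellinger distance has mean $\eta_b$. Because $M_{b+1}$ and $M'_{b+1}$ are functions of $Z_{b+1}$, we get

$$a_k\le\eta_b+2\sqrt{\eta_b}\left(\|M_{b+1}-M_b\|_{L^2}+\|M'_{b+2}-M'_{b+1}\|_{L^2}\right).$$

For each martingale, the squared $L^2$ norms of the increments sum to at most $1/4$. Summing over $b$, with $\mathcal E_n=\sum_{n\le b<2n}\eta_b$, gives

$$na_{4n}\le\mathcal E_n+2\sqrt{\mathcal E_n}\le2\mathcal E_n+1.$$

The sequence $a_k$ is nonincreasing, so $\sum_{4n\le k<8n}a_k\le8\mathcal E_n+4$. Now sum over the powers of two $n$ with $4n<T$, and bound $a_0,\dots,a_3$ by $1$. ∎

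*Proof of Theorem 3.1.* By increasing the $\theta_k$ slightly, we may assume they are positive.

**Step 1: one chain for the whole schedule.** The states are pairs $(j,r)$, consisting of an agent $j$ and a *level* $r\in\{1,\dots,K\}$, together with an absorbing state $\dagger$. Start at $Z_0=(i,1)$. A transition from $Z_b=(j,r)$ has two parts.

1. Draw $\xi\in\{1,\dots,K+1\}$ with $\Pr(\xi>t)=\lambda_t(j)$ for $1\le t\le K$. This is possible because $\lambda_t$ is nonincreasing. Set $Z'_b=\dagger$ if $\xi=K+1$, and $Z'_b=(j,\max(r,\xi))$ otherwise.
2. Obtain $Z_{b+1}$ from $Z'_b$ by moving the agent according to $P$ and keeping the level.

Both parts fix $\dagger$. The level is at most $r$ exactly when all draws so far are at most $r$. Therefore

$$\mu_n(\cdot,1)=Q_1^n(i,\cdot),\qquad \mu_n(\cdot,r)=(Q_r^n-Q_{r-1}^n)(i,\cdot)\quad(r\ge2). \tag{4}$$

Level $r\ge2$ is visited only if the first draw that is at least $r$ equals $r$. Given the time and the agent $j$ of that draw, this has probability $1-\lambda_r(j)/\lambda_{r-1}(j)\le\theta_r$. Thus $q_b=\Pr(Z'_b\ne Z_b)$ satisfies

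$$\sum_bq_b\le1+\theta. \tag{5}$$

**Step 2: entropy.** Set $w_0=0$ and $w_r=\exp(-\theta_{r+1}-\dots-\theta_K)$ for $1\le r\le K$. Define a positive probability measure on the pairs by

$$m(j,r)=\pi_j(w_r-w_{r-1}).$$

The second part of a transition is reversible for $m$. If we apply the first part to $m$, the mass at agent $j$ and levels at most $r$ becomes $\pi_jw_r(1-\lambda_r(j))$. By hypothesis $w_r\lambda_r(j)$ is nondecreasing in $r$. So *the first part sends $m$ to a measure that is at most $m$ at every pair.*

Let $u_b,u'_b$ be the densities of $Z_b,Z'_b$ with respect to $m$ on the pairs, and put $\mathcal H(u)=\sum m\,u\log u$. By the preceding paragraph, each value of $u'_b$ is a nonnegative combination of values of $u_b$ with total weight at most one. The function $u\log u$ is convex and vanishes at $0$, so Jensen's inequality gives

$$\mathcal H(u'_b)-\mathcal H(u_b)\le\sum_{j,r}m(j,r)\,\lambda_K(j)\,u_b(j,r)\log\frac1{u_b(j,r)}.$$

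Since $u\log(1/u)\le u\log T+1/T$, the right side is at most $\Pr(Z_b\ne\dagger,\ Z'_b=\dagger)\log T+1/T$.

Put $\delta_b=\mathcal H(u'_b)-\mathcal H(u_{b+1})$. We have $\mathcal H(u_0)=\log(1/\pi_i)+\theta$ and $\mathcal H\ge-1$. Telescoping gives

$$\sum_{b<T}\delta_b\le\log(T/\pi_i)+\theta+2. \tag{6}$$

**Step 3: variation of the chain's law.** Let $Z''$ be obtained from $Z_{b+1}$ by applying only the second part of a transition, whose kernel we call $\mathcal M$. By reversibility, the laws of $(Z_{b+1},Z'_b)$ and $(Z_{b+1},Z'')$ give $(z,z')$ the respective masses

$$m(z)\mathcal M(z,z')\,u'_b(z')\qquad\text{and}\qquad m(z)\mathcal M(z,z')\,u_{b+1}(z).$$

They give equal mass to $(\dagger,\dagger)$. Their relative entropy is therefore exactly $\delta_b$.

Moreover, $Z_b\ne Z'_b$ with probability $q_b$, and $Z''$ can be coupled to differ from $Z_{b+2}$ with probability $q_{b+1}$. The triangle inequality for $h$ now gives

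$$\eta_b\le3(2q_b+\delta_b+2q_{b+1}).$$

Take $T=\lceil G^2\rceil$. We have $a_k\le\Pr(Z_k\ne\dagger)=Q_K^k\mathbf1(i)$. Since $Q_K^k\mathbf1$ is nonincreasing, $\|Q_K^T\|\le G/T$, and so $\sum_{k\ge T}a_k\le G^2/T\le1$. Lemma 3.2, (5) and (6) then yield

$$\sum_{k\ge0}a_k\le C\left(1+\log(G/\pi_i)+\theta\right). \tag{7}$$

**Step 4: return to the opinions.** Since $Q_r\le Q_K$, each $f_r$ has a unique fixed point $x_r^*=\sum_nQ_r^n\Lambda_rx^+$. It lies in $[0,1]^N$ because $\sum_nQ_r^n\lambda_r=\mathbf1$. Put $g_r=x_r^*-x_{r-1}^*$.

Freezing the schedule after round $r$ gives the state $f_r^{\,k-r+1}(x_{r-1})$ at time $k$. Telescoping over $r$,

$$x_k=f_1^{\,k}(x_0)+\sum_{r=2}^K\Delta_r(k-r+1)\qquad(0\le k\le K).$$

Here $\Delta_r(n)=0$ for $n\le0$, and otherwise

$$\begin{aligned}\Delta_r(n)&=f_r^{\,n}(x_{r-1})-f_{r-1}^{\,n}(x_{r-1})\\&=(Q_r^n-Q_{r-1}^n)(x_{r-1}-x_r^*)+(I-Q_{r-1}^n)g_r.\end{aligned} \tag{8}$$

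Also $f_1^{\,k}(x_0)=x_1^*+Q_1^k(x_0-x_1^*)$. By (4), this term and the first terms in (8) together contribute at most $1+2\sum_ka_k$ to the sum in the theorem. The added $1$ covers the differences between $n=-1$ and $n=1$.

For the second term in (8), note that

$$(I-Q_{r-1})g_r=f_r(x_r^*)-f_{r-1}(x_r^*)=(\Lambda_r-\Lambda_{r-1})(x^+-Px_r^*).$$

This is at most $\theta_r\lambda_{r-1}$ in absolute value, coordinatewise. The total variation of $n\mapsto(I-Q_{r-1}^n)g_r(i)$ is therefore at most $\theta_r\sum_nQ_{r-1}^n\lambda_{r-1}(i)=\theta_r$. These terms contribute at most $2\theta$ in all, and (7) finishes the proof. ∎

Monotonicity cannot be replaced by the two-sided condition $|\log(\lambda_k/\lambda_{k-1})|\le\theta_k$. To see this, take the path $0,\dots,n$ with weight $\beta^t$ on the edge $\{t,t+1\}$, and let $x_0=x^+=(0,0,1,1,0,0,\dots)$. Put $\lambda_k\equiv1$ when $n$ divides $k$, and $\lambda_k\equiv n^{-2}$ otherwise.

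The trajectory has period $n$. For large $\beta$ we have $|x_t(0)-x^+(t)|\le2/n$ for $t<n$. Each period then adds at least $(n-2)(1-4/n)$ to the variation but only $4\log n$ to $\theta$, while $G\le n^2$ and $\pi_0$ is fixed. No absolute constant can work for all $n$.

## 4 Resolution of the Question

Theorem 3.1 deteriorates as the pressure tends to infinity, so high pressure needs a separate argument. Put $W=N^2\kappa\ge4$ and $\sigma_j=s_j/d_j$. Then $\sum_jd_j\le W$, $\sum_j\sigma_j\le W$, $\pi_j\ge1/W$, and every nonzero $\sigma_j$ is at least $1/W$. The following estimates are proved in Appendix A.

**Lemma 4.1.** *For the system (1):*

*(a) If all pressures in round $K$ are at most $\rho$, then $\|\sum_nQ_K^n\|\le1+(\rho+N)W$.*

*(b) For every vector $g$, $\ \sum_{n\ge0}\|P^n(P^2-I)g\|\le2W^4\|(I-P)g\|$.*

*If all pressures are at least $W^9$, then also:*

*(c) The products $\Phi_n=Q_n\cdots Q_1$, with $\Phi_0=I$, satisfy*

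$$\sum_{n\ge0}\|\Phi_{n+2}-\Phi_n-P^n(P^2-I)\|\le7.$$

*(d) The increments $g_r=x_r^*-x_{r-1}^*$ satisfy*

$$\sum_{r\ge2}\|g_r\|\le U+1,\qquad\sum_{r\ge2}\|(I-P)g_r\|\le W^{-8}(U+2).$$

**Low pressure.** Let $\bar\rho_k=\max_j\rho_k(j)$. For $k\ge2$ we have $\rho_k(j)/\rho_{k-1}(j)\le e^{\omega_k}\bar\rho_k/\bar\rho_{k-1}$. For $\gamma\ge1$, the ratio $(1+\gamma t)/(1+t)$ is nondecreasing in both $\gamma$ and $t\ge0$. Hence, when $\sigma_j>0$,

$$\frac{\lambda_{k-1}(j)}{\lambda_k(j)}=\frac{1+\rho_k(j)/\sigma_j}{1+\rho_{k-1}(j)/\sigma_j}\le e^{\omega_k}\,\frac{1+W\bar\rho_k}{1+W\bar\rho_{k-1}}.$$

So Theorem 3.1 applies with $\theta\le U+\log(1+W\bar\rho_K)$. Together with (a), it gives

$$\sum_{k=0}^{K-2}|x_{k+2}(i)-x_k(i)|\le C\left(\log W+\log(1+\bar\rho_K)+U\right). \tag{9}$$

As long as some agent's pressure is below $W^9$, we have $\bar\rho_K\le e^UW^9$, so the right side is at most $C(\log W+U)$. If this holds in every round, we are done. Otherwise, restart from the state reached just before all pressures are at least $W^9$. This omits at most one term of $V_i$ and does not increase $U$.

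**High pressure.** We may now assume that all pressures are at least $W^9$. Set $g_1=x_1^*-x_0$. Unrolling $x_k-x_k^*=Q_k(x_{k-1}-x_k^*)$, as in the argument of [1], gives

$$x_k=x_0+\sum_{r=1}^k(I-Q_k\cdots Q_r)g_r.$$

Apply (c) to the schedule starting at round $r$, and use $\|I-Q_r\|\le2$ for the first difference of each summand. This yields

$$V_i\le\sum_{r\ge1}\Big(9\|g_r\|+\sum_{n\ge0}|P^n(P^2-I)g_r(i)|\Big). \tag{10}$$

By (b) and (d), the terms with $r\ge2$ total at most $C(U+1)$.

For $r=1$, consider an auxiliary system with constant common pressure $W^9$, preferred state $0$ and initial state $g\in[0,1]^N$. Applying (9) and (c) to it shows that

$$\sum_{n\ge0}|P^n(P^2-I)g(i)|\le C\log W.$$

Since $\|g_1\|\le1$, we can use this for the positive and negative parts of $g_1$. Then (10) gives $V_i\le C(\log W+U)$.

For the lower bound, take the best of the three examples in Section 2. Their additive constants can be absorbed, because $x_0=0$, $x^+=\mathbf1$ and constant pressure already give $V_i\ge1$. We have proved the following.

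**Theorem 4.2.** *Consider (1) on a connected undirected graph with $N\ge2$ agents, with $S\ne0$, the nonzero entries of $A$ and $S$ in $[1,\kappa]$, and $x_0,x^+\in[0,1]^N$. Suppose the pressures are nondecreasing and have unevenness at most $U<\infty$. Then every agent satisfies*

$$\sum_{k\ge0}|x_{k+2}(i)-x_k(i)|\le C(\log N\kappa+U).$$

*In particular, $x_{2k}$ and $x_{2k+1}$ both converge.*

*Conversely, for all $N\ge2$, $1\le\kappa\le e^N$ and $U\ge0$, some such system has an agent with $V_i\ge c(\log N\kappa+U)$. For the same $N$ and $\kappa$, a single choice of $A$, $S$, $i$ and $x_0=x^+$ gives $V_i\ge c\log N\kappa-C$ under every common, nondecreasing, unbounded schedule.* ∎

For example, take unweighted graphs with equal stubbornness, and fix any common, nondecreasing, unbounded schedule. The worst case of $V_i$ then has order $\log N$ as $N\to\infty$. Thus the schedules $\rho_k=k$ and $\rho_k=2^{\sqrt k}$, which [1] separates by whether they produce consensus, allow the same order of wavering.

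## 5 Conclusions

Under common increasing pressure, the period-two motion found in [1] is the only motion that can persist. All remaining movement of an agent totals $O(\log N\kappa)$, for any pattern of stubbornness and any rate of growth. Individual schedules add a term linear in their unevenness, and neither term can be removed.

We have not optimized the constants, and we do not determine the worst case when $\kappa>e^N$. We also do not know whether, for common pressure, $\log N\kappa$ can be replaced by the local quantity $\log(1/\pi_i)+\log(\sum_js_j/s_i)$.

## Appendix A: Computation of the Estimates in Lemma 4.1

**(a)** The matrix $Q_K$ is entrywise at most the matrix $Q$ for common pressure $\rho$, and

$$(I-Q)^{-1}\mathbf1=\mathbf1+(S/\rho+L)^{-1}D\mathbf1.$$

Join $j$ to a stubborn agent by a simple path. Cauchy–Schwarz along the path gives $v(j)^2\le(\rho+N)\,v^{\mathsf T}(S/\rho+L)v$ for all $v$. So the diagonal entries of the positive definite matrix $(S/\rho+L)^{-1}$ are at most $\rho+N$, and hence so are all its entries. Now use $\sum_jd_j\le W$.

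**(b)** The chain $P^2$ has either one communicating class or two classes of $\pi$-mass $1/2$. Let $\Pi$ average with respect to $\pi$ over each class. Then $\Pi$ commutes with $P$, $\Pi(P^2-I)=0$ and $0\le\Pi_{jl}\le2\pi_l$.

Every nonzero $\pi_jP^2(j,l)$ is at least $W^{-2}$. If $\Pi v=0$, then $v$ has mean zero on each class. Cauchy–Schwarz along a simple path of $P^2$ therefore gives

$$\|v\|_{L^2(\pi)}^2\le\|v\|^2\le W^3\langle v,(I-P^2)v\rangle_\pi.$$

Hence $\|Pv\|_{L^2(\pi)}^2\le(1-W^{-3})\|v\|_{L^2(\pi)}^2$. Since $\pi_j\ge1/W$,

$$\Gamma:=\sum_{n\ge0}\|P^n(I-\Pi)\|\le\sqrt W\sum_{n\ge0}(1-W^{-3})^{n/2}\le2W^{7/2}\le W^4.$$

The claim follows from $P^n(P^2-I)=P^n(I-\Pi)(P+I)(P-I)$.

**(c)** Put $\varepsilon=W^{-8}$. We have $\sum_j\lambda_1(j)\le\varepsilon$, so monotonicity gives $\|\Lambda_n\|\le\varepsilon$ and $\sum_n\|\Lambda_{n+1}-\Lambda_n\|\le\varepsilon$.

Let $B_n=\Lambda_nP\Phi_{n-1}\ge0$, with $B_n=0$ for $n\le0$. Then $\Phi_n=P\Phi_{n-1}-B_n$, and telescoping gives $\sum_n\pi^{\mathsf T}B_n\mathbf1\le1$. The matrices to be estimated are

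$$Y_n:=\Phi_{n+2}-\Phi_n-P^n(P^2-I)=-\sum_{l=-1}^nP^{n-l}(B_{l+2}-B_l).$$

Since $\Pi P^2=\Pi$, we have $\Pi Y_n=-\Pi(PB_{n+1}+B_{n+2})$. Thus $\sum_n\|\Pi Y_n\|\le4$.

For the complementary part, note that for $l\ge1$,

$$B_{l+2}-B_l=\Lambda_{l+2}P(\Phi_{l+1}-\Phi_{l-1})+(\Lambda_{l+2}-\Lambda_l)P\Phi_{l-1}.$$

Write $y_M=\sum_{n\le M}\|Y_n\|$. Then $\sum_{n\le M}\|\Phi_{n+2}-\Phi_n\|\le2\Gamma+y_M$, so

$$\sum_{l=-1}^M\|B_{l+2}-B_l\|\le\varepsilon(4+2\Gamma+y_M).$$

Adding the two parts,

$$y_M\le4+\Gamma\varepsilon(4+2\Gamma+y_M)\le6+\frac{4+y_M}{256}.$$

Hence $y_M\le7$ for every $M$.

**(d)** Interpolate $\log\rho_t(j)$ linearly between integer times $t\ge1$, and let $\nu_t(j)\ge0$ be its derivative. With $E_t=\operatorname{diag}(\sigma_j/\rho_t(j))$, the fixed point satisfies

$$(I-P)x_t^*=E_t(x^+-x_t^*). \tag{11}$$

Thus $x_t^*=R_tx^+$, where $R_t=(E_t+I-P)^{-1}E_t$ is stochastic. Differentiating (11) gives

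$$\dot x_t^*=-R_t\operatorname{diag}(\nu_t)(x^+-x_t^*).$$

Let $\tau(t)=\int_1^t\min_j\nu_s(j)\,ds$. For $r-1<t<r$, the entries of $\nu_t-\dot\tau\mathbf1$ lie in $[0,\omega_r]$. Also $R_t(x^+-x_t^*)=x_t^*-R_tx_t^*$. Writing $\operatorname{osc}$ for the largest entry minus the smallest, we obtain

$$\|\dot x_t^*\|\le\omega_r+\dot\tau\operatorname{osc}(x_t^*).$$

Multiplying (11) on the left by $x_t^{*\mathsf T}D$ gives $x_t^{*\mathsf T}Lx_t^*\le\sum_js_j/\rho_t(j)$. Every $\rho_t(j)$ is at least $W^9e^{\tau(t)}$. Cauchy–Schwarz along a path now gives

$$\operatorname{osc}(x_t^*)^2\le N\,x_t^{*\mathsf T}Lx_t^*\le W^{-8}e^{-\tau(t)}.$$

Integrating, $\sum_{r\ge2}\|g_r\|\le U+2W^{-4}\le U+1$.

Finally, (11) gives

$$(I-P)g_r=(E_r-E_{r-1})(x^+-x_r^*)-E_{r-1}g_r.$$

The entries of $E_r$ are nonincreasing and $\operatorname{tr}E_1\le W^{-8}$. Summing over $r\ge2$ proves the second bound. ∎
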